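# Elementary Directions in Extended Monotropic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the extended monotropic programming problem

$$\begin{array}{ll}\text{minimize}&\displaystyle\sum_{i=1}^m f_i(x_i)\\ \text{subject to}&x\in S,\end{array}$$

in the case where $x_i\in\Re^K$ and $S$ confines each of the $K$ coordinates to the nullspace of one totally unimodular matrix, as in multicommodity network flow. For $K=1$, every vector of $S$ is a sum of elementary vectors without cancellation. We determine how much cancellation is unavoidable for $K>1$. If the subvectors are measured in the $\ell_p$ norm, every vector of $S$ is a sum of elementary directions whose total weighted length exceeds its own by a factor $O\big((\log m)^{\max\{1/p,\,1-1/p\}}\big)$, independently of $K$. For each fixed $p\in(1,\infty]$, network flows with $K\le m$ attain this order. For $1<p<\infty$, it is also the order of the worst ratio to the optimum at which elementary descent can stall on a weighted sum of $\ell_p$ distances. The proof combines an entropy estimate for conditioned random walks with Seymour's decomposition of regular matroids.

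## 1. INTRODUCTION

Let $Z$ be a subspace of $\Re^m$. We are interested in the problem

$$\begin{aligned}&\text{minimize}\quad\sum_{i=1}^m f_i(x_i)\\&\text{subject to}\quad x\in S,\end{aligned}\tag{1.1}$$

where the $f_i:\Re^K\mapsto(-\infty,\infty]$ are closed proper convex functions and

$$S=\big\{(x_1,\ldots,x_m)\mid \big(x_1(k),\ldots,x_m(k)\big)\in Z,\ k=1,\ldots,K\big\}.$$

This is an extended monotropic program in the sense of Bertsekas [Ber10]. For $K=1$ it is a monotropic program in the sense of Rockafellar [Roc84].

We call $Z$ *regular* if it is the nullspace of a totally unimodular matrix after a rescaling of coordinates. A directed graph with $m$ arcs gives two examples. One is its space of *circulations*. A $K$-commodity flow problem takes the form (1.1) with this $Z$ once a particular flow meeting the supplies is subtracted. The other is the orthogonal space of *tensions* $\nabla\phi$, where $(\nabla\phi)_i$ is the value of a node function $\phi$ at the tail of arc $i$ minus its value at the head. It arises in multifacility location and in total variation problems on graphs.

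A nonzero vector of $Z$ with minimal support is called *elementary*. In the two examples, these correspond to cycles and to minimal cuts. When $K=1$, every nonoptimal feasible point can be improved along an elementary vector, and Rockafellar builds his algorithms and his duality proof on such vectors. For $K>1$, the vectors of $S$ with a minimal nonempty set of nonzero subvectors have the form $(z_1v,\ldots,z_mv)$, with $z$ elementary and $v\in\Re^K$. In a flow problem, they send one bundle of commodities around one cycle.

Bertsekas observes that elementary vectors do not help in the extended setting, and for general costs they can indeed fail completely. Take $m=3$, $K=2$, and the constraint $x_1+x_2+x_3=0$. Let $v_1,v_2,v_3$ be pairwise independent with sum zero, and let $f_i(tv_i)=|t-1|$, with $f_i=\infty$ off the line through $v_i$. The origin has cost 3 and admits no feasible elementary move, while the optimal cost is 0.

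We ask what happens when all subvectors are measured by a common norm, as in the cost function

$$F(x)=h(x)+\sum_{i=1}^m c_i\|x_i-b_i\|,\tag{1.2}$$

where $c_i\ge0$ and $h$ is real-valued, convex, and differentiable. The answer is governed by a number $\beta$, defined in Section 2, which measures the cancellation needed to write the vectors of $S$ as sums of elementary directions. Our main result (Prop. 5.1) is that for regular $Z$, $m\ge2$, and the $\ell_p$ norm,

$$\beta\le C(\ln m)^{\max\{1/p,\,1-1/p\}},\tag{1.3}$$

while $\beta\le C\ln m$ for every norm. Here and below, $C$ and $c$ denote positive absolute constants. For each fixed $p>1$, the order in (1.3) is attained by circulations with $K\le m$, whereas $\beta=1$ for $p=1$. For the Euclidean norm, the worst case has order $\sqrt{\min\{K,\ln m\}}$ jointly in $K$ and $m$. If the norm is differentiable away from the origin and $h\ge0$, a point that no elementary direction improves is within the factor $\beta$ of optimal for (1.2). We do not address the computational cost of finding an improving direction.

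The closest earlier bounds concern networks. The oblivious routings of Räcke [Rac08] and the tree embeddings of Fakcharoenphol, Rao, and Talwar [FRT04] yield projections of weighted $\ell_1$ norm $O(\log m)$ onto the tensions and the circulations, respectively. This gives $\beta=O(\log m)$ for networks, with no gain from the choice of norm. For general regular subspaces we know of no earlier polylogarithmic bound. Descent along cuts is used in the cut pursuit method, which is exact for scalar variables and uses heuristic direction sets for vector variables (see [RaL19]).

Our main tool is a Parseval frame of $Z$ that is small in the weighted $\ell_1$ norm. Its existence strengthens the localization of electrical flows, which was discovered by Schild, Rao, and Srivastava [SRS18] and sharpened through heat kernel entropy by Gurel-Gurevich, Nachmias, and Sachdeva [GNS26]. In Section 3 we construct such frames for networks. The construction for tensions adapts the heat kernel idea, and we claim no novelty for it. Circulations need a different construction, based on random walks conditioned on their end points. It bounds drift by entropy increments, a device familiar from random walks on groups [ErK10]. In Section 4 we pass to regular subspaces through Seymour's theorem [Sey80], arranging the pieces in the spirit of [DiK14] and [ApF22]. Section 5 contains the main result, the lower bounds, and the consequences for descent.

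Regarding notation, we write $x'y$ for the standard inner product, $e_i$ for the $i$th unit vector, and $\|\cdot\|_*$ for the norm dual to $\|\cdot\|$. The exponents $p$ and $q$ always satisfy $1/p+1/q=1$. The subspace $S^\perp$ is obtained from $Z^\perp$ in the same way as $S$ is obtained from $Z$. For matroid terminology we follow [Oxl11].

## 2. ELEMENTARY DIRECTIONS

For $z\in\Re^m$ and $v\in\Re^K$, write $z\otimes v=(z_1v,\ldots,z_mv)$. If $z$ is an elementary vector of $Z$, we call $z\otimes v$ an *elementary direction*. Given *lengths* $r_1,\ldots,r_m$, put

$$\tau(z)=\sum_i r_i|z_i|\quad\text{for }z\in\Re^m,\qquad \tau(y)=\sum_i r_i\|y_i\|\quad\text{for }y\in S.$$

Up to scalar multiples, $Z$ has finitely many elementary vectors. Every $z\in Z$ is a sum of elementary vectors that *conform* to it, meaning that each of their nonzero components has the sign of the corresponding component of $z$ ([Roc84], Ch. 10). The function $\tau$ is additive over such a sum.

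For positive lengths, let $\overline\tau(y)$ be the minimum of $\sum_k\tau(d^k)$ over all representations $y=\sum_kd^k$ by elementary directions. This is a norm on $S$, and $\overline\tau(z\otimes v)=\tau(z)\|v\|$ for all $z\in Z$.

**Definition 2.1:** The *cancellation factor* $\beta$ of $Z$ and $\|\cdot\|$ is the smallest number $\beta\ge1$ such that $\overline\tau(y)\le\beta\tau(y)$ for all $y\in S$ and all positive lengths. For the $\ell_p$ norm on $\Re^K$ we denote it by $\beta_p(Z,K)$.

Decomposing each coordinate separately shows that

$$\beta_1(Z,K)=1,\qquad \beta_2(Z,K)\le\sqrt K.\tag{2.1}$$

To dualize the definition, let $u=(u_1,\ldots,u_m)$ with $u_i\in\Re^K$, and consider the condition

$$\Big\|\sum_i z_iu_i\Big\|_*\le\sum_i r_i|z_i|\qquad\text{for all elementary }z\in Z.\tag{2.2}$$

For positive lengths, it says exactly that $u'y\le\overline\tau(y)$ on $S$, so it implies $u'y\le\beta\tau(y)$ on $S$. By the Hahn-Banach theorem, $u$ then agrees on $S$ with a functional $u-\lambda$ that is bounded by $\beta\tau$ on all of $\Re^{mK}$. Zero lengths can be handled by a limit. This proves the following.

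**Proposition 2.1:** If $r\ge0$ and (2.2) holds, then $u'y\le\beta\tau(y)$ for all $y\in S$, and there exists $\lambda\in S^\perp$ with

$$\|\lambda_i-u_i\|_*\le\beta r_i,\qquad i=1,\ldots,m.$$

For $K=1$, this is the compact case of Rockafellar's criterion for a subspace to meet a product of intervals ([Roc70], Th. 22.6).

## 3. FRAMES FOR NETWORK SUBSPACES

In this section and the next, all vectors have scalar components. We fix positive lengths $r_i$ and positive *weights* $w_i$, and we define

$$\langle y,z\rangle=\sum_i\frac{y_iz_i}{w_i},\qquad a_i=w_ir_i^2,\qquad |a|=\sum_ia_i,\qquad \mathcal E(a)=\sum_ia_i\ln\frac{|a|}{a_i}.$$

We call $a_i$ the *mass* of $i$. The function $\mathcal E$ is nondecreasing in each $a_i\geq 0$, and $\mathcal E(a)\le|a|\ln m$. If the indices are partitioned into sets $B$, with subvectors $a_B$ and total masses $\alpha_B=|a_B|$, then

$$\mathcal E(a)=\mathcal E(\alpha)+\sum_B\mathcal E(a_B).\tag{3.1}$$

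**Definition 3.1:** A *frame* of $Z$ is a finite family $\{z^k\}\subset Z$ such that $\sum_k\langle y,z^k\rangle^2=\langle y,y\rangle$ for all $y\in Z$. Its *cost* is $\sum_k\tau(z^k)^2$. The least cost of a frame is denoted by $\Gamma(Z)$.

We will use the following properties.

(1) By polarization, $y=\sum_k\langle y,z^k\rangle z^k$ for all $y\in Z$. The frame condition is equivalent to $\sum_kz^k(z^k)'=V(V'W^{-1}V)^{-1}V'$, where the columns of $V$ form a basis of $Z$ and $W=\mathrm{diag}(w)$.

(2) Define the *load* $\ell(z)\in\Re^m$ by $\ell_i(z)=r_i|z_i|\tau(z)$, so that $\sum_i\ell_i(z)=\tau(z)^2$. The finite sums of pairs $\big(zz',\ell(z)\big)$, $z\in Z$, form a convex cone with a compact base, hence a closed cone. Therefore the least cost is attained, and a frame given by a series or an integral of finite cost can be replaced by a finite frame of equal cost.

(3) $\Gamma$ is subadditive over orthogonal sums of subspaces. Since $\tau(z)^2\le|a|\langle z,z\rangle$, we also have $\Gamma(Z)\le|a|\dim Z$.

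(4) The rescaling $(z_i,w_i,r_i)\mapsto(s_iz_i,s_i^2w_i,r_i/|s_i|)$ changes neither $a$ nor $\Gamma$. Multiplying $w$ by a positive constant multiplies $\Gamma$, $|a|$, and $\mathcal E(a)$ by that constant.

For a graph with $|a|=1$ and without self-loops or isolated nodes, we use the probability distribution

$$\mu(v)=\frac12\sum_{i\ni v}a_i$$

on the nodes, where the sum is over the arcs incident to $v$. It is the law of a random end node of an arc drawn according to $a$. Its Shannon entropy therefore satisfies

$$H(\mu)\le\mathcal E(a)+\ln2.\tag{3.2}$$

**Proposition 3.1:** If $Z$ is the tension space of a directed graph, then $\Gamma(Z)\le2\big(|a|+\mathcal E(a)\big)$.

**Proof:** Tensions vanish on self-loops, and connected components give orthogonal summands. By (3.1) and property (4), we may thus assume that the graph is connected, has no self-loops, and has $|a|=1$.

Define the Laplacian $L$ by $\sum_v\mu(v)(L\phi)(v)\psi(v)=\langle\nabla\phi,\nabla\psi\rangle$, and let $k_{v,t}=e^{-tL}\big(1_v/\mu(v)\big)$. For $t>0$, this is a positive probability density with respect to $\mu$. We have $\langle\nabla\phi,\nabla k_{v,t}\rangle=(Le^{-tL}\phi)(v)$, so diagonalizing $L$ gives

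$$2\int_0^\infty\sum_v\mu(v)\langle\nabla\phi,\nabla k_{v,t}\rangle^2\,dt=\langle\nabla\phi,\nabla\phi\rangle.$$

Thus the vectors $\nabla k_{v,t}$, with the measure $2\mu(v)\,dt$, form a frame.

Write $k=k_{v,t}$, and let $\overline k_i$ be the average of $k$ over the two ends of arc $i$, so that $\sum_ia_i\overline k_i=1$. The Cauchy-Schwarz inequality and the inequality between the logarithmic and arithmetic means give

$$\tau(\nabla k)^2\le\sum_i\frac{(\nabla k)_i^2}{w_i\overline k_i}\le\langle\nabla k,\nabla\ln k\rangle=-\frac d{dt}\sum_s\mu(s)k(s)\ln k(s).$$

The last sum is nonnegative, and it tends to $\ln\big(1/\mu(v)\big)$ as $t\downarrow0$. Hence the cost is at most $2H(\mu)$, and (3.2) applies. **Q.E.D.**

For circulations, we look at the expected flow traced by a random walk, given its positions at times $0$ and $T$. When the position at time $T/2$ is also revealed, this expectation changes by a circulation. These changes will form the frame.

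**Proposition 3.2:** If $Z$ is the circulation space of a directed graph, then $\Gamma(Z)\le C\big(|a|+\mathcal E(a)\big)$.

**Proof:** Replace each arc $i$ by a directed path of three arcs, each of weight $3w_i$ and length $r_i/3$. Circulations, their inner products, $\tau$, and $|a|$ are unchanged, and $\mathcal E(a)$ grows by $|a|\ln3$. It suffices to treat the new graph, which is simple and whose arcs come in *triples*. Discard isolated nodes. By property (4), assume that $|a|=1$ and $r_i\ge1$ for all $i$, so that $w_i\le a_i$. Put $\Lambda=1+\mathcal E(a)$.

*Step 1: The walk.* Define a Markov chain $X_0,I_0,X_1,I_1,\ldots$ as follows. The node $X_0$ has law $\mu$. Given $X_t=v$, each arc $i\ni v$ is selected as $I_t$ with probability $w_i/\big(2\mu(v)\big)$, and $X_{t+1}$ is then a uniformly random end node of $I_t$. With the remaining probability the walk is idle, and we set $I_t=X_{t+1}=v$. The chain is stationary and reversible, and $P(I_t=i)=w_i$ for each arc $i$.

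Let $\sigma_t$ be $1$ or $-1$ according as $X_t$ is the tail or the head of $I_t$. Define $\hat\sigma_t$ in the same way from $X_{t+1}$. Both are $0$ at idle steps. The flow traced at step $t$ is $\Phi_t=\frac12(\sigma_t-\hat\sigma_t)e_{I_t}$, which is read as $0$ at idle steps. Put

$$b_t=E[\sigma_t\mid X_0,I_t],\qquad\theta_t=(Eb_t^2)^{1/2},\qquad\Theta_T=\sum_{t<T}\theta_t.$$

Given that $I_t$ is a particular arc, $\sigma_t$ is a uniform sign. A sign with mean $b$ has entropy at most $\ln2-b^2/2$. So the mutual information of $X_0$ and $\sigma_t$ given $I_t$ is at least $\theta_t^2/2$. By the Markov property,

$$H(X_0\mid X_t)=H(X_0\mid I_t,\sigma_t)\le H(X_0\mid I_t)-\tfrac12\theta_t^2\le H(X_0\mid X_{t+1})-\tfrac12\theta_t^2.$$

Adding over $t$ and using (3.2), we get

$$\sum_{t\ge0}\theta_t^2\le2\Lambda.\tag{3.3}$$

From now on, $\sum_T$ denotes a sum over $T=2,4,8,\ldots$. Since $\sum_{T\le n<2T}n^{-2}\ge1/(2T)$, Hardy's inequality $\sum_{n\geq 1}(\Theta_n/n)^2\le4\sum_t\theta_t^2$ yields

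$$\sum_T\frac{\Theta_T^2}T\le16\Lambda.\tag{3.4}$$

*Step 2: Expected flows.* Let $J_T=E\big[\sum_{t<T}\Phi_t\mid X_0,X_T\big]$. Given $I_t$, the pairs $(X_0,\sigma_t)$ and $(\hat\sigma_t,X_T)$ are independent. Hence

$$E[\Phi_t\mid X_0,I_t,X_T]=\tfrac12(b_t-\hat b_t)e_{I_t},\qquad\text{where }\hat b_t=E[\hat\sigma_t\mid I_t,X_T].$$

Let $\rho$ be any nonnegative function on the arcs, extended by $0$ to the idle states. By reversibility, $\sum_{t<T}\rho(I_t)|\hat b_t|$ and $\sum_{t<T}\rho(I_t)|b_t|$ have the same law. Jensen's inequality therefore gives

$$E\Big(\sum_i\rho(i)|J_{T,i}|\Big)^2\le E\Big(\sum_{t<T}\rho(I_t)|b_t|\Big)^2.\tag{3.5}$$

Taking $\rho=1$ on the arcs, we obtain in particular $E\|J_T\|_1^2\le\Theta_T^2$.

*Step 3: The frame.* Let $\tilde J_{T/2}$ be the analog of $J_{T/2}$ for the time interval $[T/2,T]$, and set

$$\Psi_T=J_{T/2}+\tilde J_{T/2}-J_T=E\Big[\sum_{t<T}\Phi_t\,\Big|\,X_0,X_{T/2},X_T\Big]-J_T.$$

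This is the difference of two unit flows from $X_0$ to $X_T$, so $\Psi_T\in Z$.

Fix $y\in Z$ and let $M_T=E\langle y,J_T\rangle^2$. Conservation of flow for $y$ means that $E[\langle y,\Phi_t\rangle\mid X_t]=0$. It follows that $\langle y,\tilde J_{T/2}\rangle$ has mean zero given $(X_0,X_{T/2})$, so it is orthogonal to $\langle y,J_{T/2}\rangle$. Also, $\langle y,\Psi_T\rangle$ is orthogonal to $\langle y,J_T\rangle$. Thus

$$2M_{T/2}=M_T+E\langle y,\Psi_T\rangle^2.$$

Because the graph is simple, $J_1=\Phi_0$, and so $M_1=\frac12\langle y,y\rangle$. By Step 2 and (3.4), $M_T/T\to0$ along the powers of 2. Dividing by $T$ and adding, we find

$$\sum_T\frac2TE\langle y,\Psi_T\rangle^2=\langle y,y\rangle.$$

By property (2), it remains to show that $\sum_TE\tau(\Psi_T)^2/T\le C\Lambda$. Call arc $i$ *long* for $T$ if $T\le a_ir_i^2$, and *short* otherwise. Split $\tau=\tau^{\rm s}_T+\tau^{\rm l}_T$ into the sums over short and long arcs.

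*Step 4: Short arcs.* Fix $T$, let $\rho(i)=r_i$ on the short arcs and $\rho=0$ elsewhere, and put $Y_t=\rho(I_t)|b_t|$. Applying (3.5) to each of the three terms of $\Psi_T$ gives

$$E\tau_T^{\rm s}(\Psi_T)^2\le9E\Big(\sum_{t<T}Y_t\Big)^2.$$

Let $\mathcal F_t$ be the history up to and including $X_t$. The definition of $\mu$ gives $E[\rho(I_t)^2\mid\mathcal F_t]\le1$. By the Cauchy-Schwarz inequality, $E[Y_t\mid\mathcal F_t]$ then has second moment at most $\theta_t^2$. The differences $Y_t-E[Y_t\mid\mathcal F_t]$ are mutually orthogonal. Consequently,

$$E\Big(\sum_{t<T}Y_t\Big)^2\le2\Theta_T^2+2\sum_{i\text{ short}}r_i^2\sum_{t<T}E\big[b_t^2\,1_{\{I_t=i\}}\big].$$

We divide by $T$ and add over $T$. In the double sum, we distinguish two ranges of $T$ for each arc $i$. Over $T>r_i^2$, the ratios $r_i^2/T$ add up to at most 2, so by (3.3) these ranges contribute at most $4\Lambda$ in total. The range $a_ir_i^2<T\le r_i^2$ contains at most $1+\log_2(1/a_i)$ powers of 2. Each contributes at most $r_i^2w_i=a_i$, which gives at most $2\Lambda$ in total. With (3.4), we obtain

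$$\sum_T\frac1TE\tau_T^{\rm s}(\Psi_T)^2\le9(32+12)\Lambda.\tag{3.6}$$

*Step 5: Long arcs.* Fix $T$ and an arc $i$. Let $R$ be the number of times $t<T$ at which $I_t$ belongs to the triple of $i$. Each of these events has probability $3w_i$, and conditional probability at most $r_i^{-2}$ given $\mathcal F_t$. Hence

$$E\big[R(R-1)\big]\le3T^2w_i/r_i^2.$$

Let $N$ be the sum of the components of $\sum_{t<T}\Phi_t$ over this triple, so that $|N|\le R$. Label the two interior nodes of the triple 1 and 2, in order, and label all other nodes 0. Modulo 3, $N$ equals the label of $X_T$ minus the label of $X_0$. Its residue $\overline N\in\{-1,0,1\}$ is therefore a function of $(X_0,X_T)$. We have $N=\overline N$ if $R\le1$, and $|N-\overline N|\le R+1$ always, so $(N-\overline N)^2\le\frac92R(R-1)$.

A circulation is constant on each triple, and therefore

$$3\Psi_{T,i}=E[N-\overline N\mid X_0,X_{T/2},X_T]-E[N-\overline N\mid X_0,X_T].$$

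It follows that $E\Psi_{T,i}^2\le\frac19E(N-\overline N)^2\le\frac32T^2w_i/r_i^2$. Since $|a|=1$, we have $\tau^{\rm l}_T(z)^2\le\sum_{i\text{ long}}z_i^2/w_i$. Thus

$$\sum_T\frac1TE\tau_T^{\rm l}(\Psi_T)^2\le\frac32\sum_i\ \sum_{T\le a_ir_i^2}\frac T{r_i^2}\le3.$$

Together with (3.6), this gives the required bound. **Q.E.D.**

## 4. FRAMES FOR REGULAR SUBSPACES

Any subspace can be written as the space of dependences $\{z\mid\sum_iz_iv_i=0\}$ of a family of vectors $v_1,\ldots,v_m$. We call the family regular if this subspace is regular. A *port* is a family that is empty, or consists of one nonzero vector, or consists of three pairwise independent vectors in a plane. We need three facts about regular families.

(a) A family is regular if and only if its matroid is regular, and the matroid then determines the family up to a linear isomorphism and a rescaling of its members ([Oxl11], Section 6.6). In particular, graphic and cographic matroids give rescaled circulation and tension spaces. A regular family can be rescaled so that all its elementary dependences are multiples of $\{0,\pm1\}$-vectors. Regularity is preserved by deletion, contraction, and the addition of parallel vectors, and it excludes four pairwise independent vectors in a plane.

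(b) If $G$ is a port and $X\cup G$ is regular, then $\mathrm{span}\,X\cap\mathrm{span}\,G$ is spanned by the members of $G$ that it contains. Otherwise this intersection would be a fourth line in the plane of $G$. Taking a minimal subfamily of $X$ whose span contains the line, and contracting all but one of its members, would then contradict (a).

(c) Let $V$ be a regular family without zero or parallel vectors, whose matroid is not graphic, cographic, or the ten-element rank-five matroid $R_{10}$. Then there are a partition $V=V_1\cup V_2$ and a port $G$ such that $V_1\cup G$ and $V_2\cup G$ are regular,

$$\mathrm{span}\,V_1\cap\mathrm{span}\,V_2=\mathrm{span}\,G,$$

and neither $V_1$ nor $V_2$ lies in $\mathrm{span}\,G$.

Fact (c) is the geometric form of Seymour's theorem ([Sey80]; see also [Oxl11], Ch. 13). That theorem expresses the matroid as a 1-, 2-, or 3-sum of two regular matroids along a common port $G$. Each summand has at least 1, 2, or 4 further elements, respectively, and these elements span it. To obtain (c), glue real representations of the summands along $\mathrm{span}\,G$. By (b), ranks in the glued family are the same as in the corresponding gluing over the field with two elements. So deleting $G$ gives a representation of the sum, which by (a) may be identified with $V$. The last assertion of (c) follows from the numbers of elements.

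For a family $X$ with weights $w_v\ge0$, define

$$Q_X(t)=\min\Big\{\sum_{v\in X}\frac{z_v^2}{w_v}\ \Big|\ \sum_{v\in X}z_vv=t\Big\},$$

where members of weight zero are omitted, and the value is $\infty$ if there is no representation. We first show that a port can reproduce this function.

**Proposition 4.1:** Let $G$ be a port such that $X\cup G$ is regular and $Q_X$ is finite on $\mathrm{span}\,G$. Then there are nonnegative weights on $G$ for which $Q_G=Q_X$ on $\mathrm{span}\,G$.

**Proof:** Only the case $G=\{g_1,g_2,g_3\}$ requires an argument. Delete the members of $X$ of weight zero. Rescale as in (a), adjusting the weights, and choose signs so that $g_1+g_2+g_3=0$.

On the plane $U=\mathrm{span}\,G$, the function $Q_X$ is a positive definite quadratic form. Let $\Omega:U^*\mapsto U$ be the inverse of the associated symmetric map. The three maps $\phi\mapsto\phi(g_j)g_j$ form a basis for the symmetric maps, so there are real $\tilde w_j$ with

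$$\Omega\phi=\sum_{j=1}^3\tilde w_j\phi(g_j)g_j.$$

If all $\tilde w_j$ are nonnegative, they are the required weights. Indeed, the minimum defining $Q_G(\Omega\phi)$ is then attained at $z_j=\tilde w_j\phi(g_j)$, and equals $\phi(\Omega\phi)=Q_X(\Omega\phi)$.

By symmetry, it suffices to rule out $\tilde w_2<0$. Take $\phi$ with values $0,1,-1$ at $g_1,g_2,g_3$. The minimum defining $Q_X(\Omega\phi)$ is attained at $z_v=w_v\hat\phi(v)$, where the Lagrange multiplier $\hat\phi$ is a linear functional that extends $\phi$. We thus have the dependence

$$\sum_{v\in X}z_vv-\tilde w_2g_2+\tilde w_3g_3=0.$$

If $\tilde w_2<0$, some conforming elementary dependence $\zeta$ with entries $0,\pm1$ has $\zeta_{g_2}=1$. Applying $\hat\phi$ to it gives

$$\sum_{v\in X}\zeta_v\hat\phi(v)+(1-\zeta_{g_3})=0.$$

Since $g_2$ and $g_3$ are independent, some $\zeta_v$ with $v\in X$ is nonzero. By conformity, the sum over $X$ is then positive. As $1-\zeta_{g_3}\ge0$, this is impossible. **Q.E.D.**

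Next we group the indices so that replacing each group by a port leaves one of the building blocks in (c). We identify a set of indices with the corresponding weighted subfamily.

**Proposition 4.2:** Let $v_1,\ldots,v_m$ be a regular family with positive weights and masses. There exist a partition of the indices into sets $B$, and ports $G_B\subset\mathrm{span}\,B$ with nonnegative weights, whose disjoint union $N$ is regular and for which the following hold:

(i) If $t_B\in\mathrm{span}\,B$ for all $B$ and $\sum_Bt_B\in\mathrm{span}\,N$, then $t_B\in\mathrm{span}\,G_B$ for all $B$.

(ii) $Q_{G_B}=Q_B$ on $\mathrm{span}\,G_B$.

(iii) Each $B$ is a singleton or has total mass at most $|a|/2$.

(iv) One representative from each parallel class of $N$ gives a matroid that is graphic, cographic, or $R_{10}$.

**Proof:** Start with singletons, taking $G_{\{i\}}=\{v_i\}$ with weight $w_i$, or the empty port if $v_i=0$. All requirements except possibly (iv) hold. If (iv) fails, we will preserve the other requirements while reducing $\dim\mathrm{span}\,N$. This can happen only finitely often.

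Apply (c) to the representatives, obtaining $V_1,V_2,G$, and let $U_j=\mathrm{span}\,V_j$. Every member of $N$ lies in $U_1$ or $U_2$. Since any two members of a three-element port span the third, each $G_B$ lies entirely in $U_1$ or entirely in $U_2$. Assign each $B$ to one side accordingly, and let $N_j$ be the union of the ports on side $j$. By (b), a member of $N$ that lies in $\mathrm{span}\,G$ is parallel to a member of $G$. So each member of $N_j$ is parallel to a member of $V_j\cup G$, and $N_j\cup G$ is regular.

One side, say side 1, has total mass at most $|a|/2$. Merge its sets into a single set $\overline B$, and let $\overline G=G\cap\mathrm{span}\,N_1$. This is a port contained in $\mathrm{span}\,\overline B$. By (b),

$$\mathrm{span}\,\overline G=\mathrm{span}\,N_1\cap\mathrm{span}\,G=\mathrm{span}\,N_1\cap U_2.\tag{4.1}$$

The new family $\overline N=N_2\cup\overline G$ is regular. Its span lies in $U_2$, which is a proper subspace of $\mathrm{span}\,N$. Clearly (iii) is preserved.

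To check (i), split the vector belonging to $\overline B$ among the old sets. If the total is in $\mathrm{span}\,\overline N$, the old condition (i) gives $t_B\in\mathrm{span}\,G_B$ for each old $B$. The sum over side 1 then lies in the subspace (4.1), as required.

The old conditions (i) and (ii) also show that $Q_{\overline B}=Q_{N_1}$ on $\mathrm{span}\,\overline G$. Applying Prop. 4.1 to $N_1$ and $\overline G$ gives weights for which (ii) holds. **Q.E.D.**

We can now combine the frames of the pieces. The entropy form of Props. 3.1 and 3.2 is important here, because (3.1) prevents the loss of a logarithmic factor at each level of the recursion.

**Proposition 4.3:** For every regular subspace $Z\subset\Re^m$ and all positive weights and lengths,

$$\Gamma(Z)\le C\big(|a|+\mathcal E(a)\big).$$

**Proof:** Take the partition of Prop. 4.2, with masses $\alpha_B=|a_B|$ and port weights $\tilde w_g$. Delete from $N$ the members of weight zero, and let $\tilde Z$ be the space of dependences of the rest. Give $g\in G_B$ the length $\tilde r_g=(\alpha_B/\tilde w_g)^{1/2}$, so that its mass is $\tilde a_g=\alpha_B$.

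We claim that for an absolute constant $C_1$,

$$\Gamma(\tilde Z)\le C_1\big(|\tilde a|+\mathcal E(\tilde a)\big)\le7C_1\big(|a|+\mathcal E(\alpha)\big).\tag{4.2}$$

In the graphic and cographic cases, the first inequality follows from Props. 3.1 and 3.2, since both classes are closed under deletion and the addition of parallel elements. In the case of $R_{10}$, the dependences within each parallel class form a rescaled circulation space. The orthogonal sum of these spaces has codimension at most 5 in $\tilde Z$, so Prop. 3.2, Eq. (3.1), and property (3) apply. The second inequality holds because each port has at most three members, $\mathcal E$ is monotone, and $3(1+\ln3)<7$.

Let $Z_B$ consist of the vectors of $Z$ supported in $B$, and let $Z_0$ be the orthogonal complement of $\bigoplus_BZ_B$ in $Z$. For $\zeta\in\tilde Z$, put $t_B=\sum_{g\in G_B}\zeta_gg$. Let $D\zeta$ be the vector whose restriction to each $B$ attains the minimum defining $Q_B(t_B)$. Then $D$ is a linear map from $\tilde Z$ to $Z_0$.

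Conversely, if $z\in Z_0$, the sums $t_B=\sum_{i\in B}z_iv_i$ lie in $\mathrm{span}\,G_B$ by (i). Let $\hat Dz\in\tilde Z$ consist of their minimizing representations on the ports. By (ii), $\hat D$ is an isometry. Moreover, $\zeta-\hat DD\zeta$ is a dependence within each port, so it is orthogonal to the range of $\hat D$. Hence $\langle\hat Dz,\zeta\rangle=\langle z,D\zeta\rangle$, and $D$ maps frames of $\tilde Z$ to frames of $Z_0$. It does not increase their cost, since

$$\sum_{i\in B}r_i|(D\zeta)_i|\le\big(\alpha_BQ_B(t_B)\big)^{1/2}\le\Big(\sum_{g\in G_B}\tilde r_g^2\zeta_g^2\Big)^{1/2}\le\sum_{g\in G_B}\tilde r_g|\zeta_g|.$$

Therefore $\Gamma(Z)\le\Gamma(\tilde Z)+\sum_B\Gamma(Z_B)$.

We now prove by induction on $m$ that $\Gamma(Z)\le C_2\big(|a|+3\mathcal E(a)\big)$, where $C_2=7C_1+1$. The case $m=1$ follows from property (3), which also shows that the singletons contribute at most $|a|$ in total. Each other $B$ is a proper subset with $\alpha_B\le|a|/2$, so $\alpha_B\le2\alpha_B\ln(|a|/\alpha_B)$. By (4.2) and the induction hypothesis,

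$$\Gamma(Z)\le C_2\big(|a|+\mathcal E(\alpha)\big)+C_2\Big(2\mathcal E(\alpha)+3\sum_B\mathcal E(a_B)\Big).$$

Equation (3.1) completes the induction. **Q.E.D.**

## 5. DECOMPOSITION THEOREM

Our main result follows by expanding a vector of $S$ in a frame adapted to it. The proof uses two standard devices of Banach space theory, change of density and interpolation.

**Proposition 5.1:** Let $Z\subset\Re^m$ be regular, with $m\ge2$. For all $K\ge1$ and $1\le p\le\infty$,

$$\beta_p(Z,K)\le C(\ln m)^{\max\{1/p,\,1/q\}}.$$

For an arbitrary norm on $\Re^K$, we have $\beta\le C\ln m$.

**Proof:** By Prop. 4.3, there is a number $\Lambda=C\ln m\ge1$ such that $\Gamma(Z)\le\Lambda|a|$ for all weights and lengths. Fix positive lengths and $y\in S$ with $\tau(y)=1$. Set $a_i^0=r_i\|y_i\|+1/m$, so that $|a^0|=2$.

Consider the compact convex set $A=\{a\mid a\ge a^0,\ |a|\le4\}$. With each $a\in A$, associate the set of all vectors

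$$a^0+\frac1{2\Lambda}\sum_k\ell(z^k),$$

where $\{z^k\}$ is a frame of cost at most $4\Lambda$ for the weights $w_i=a_i/r_i^2$. By properties (1) and (2) of Section 3, this is a nonempty convex subset of $A$, and the correspondence has a closed graph. Kakutani's fixed point theorem yields $a\in A$ and a frame of nonzero vectors for the corresponding weights, with

$$\sum_k\tau(z^k)^2\le4\Lambda,\qquad\sum_k\ell_i(z^k)\le2\Lambda a_i,\quad i=1,\ldots,m.\tag{5.1}$$

Put $\nu_k=\tau(z^k)^2$ and define

$$(T\xi)_k=\frac1{\tau(z^k)}\sum_ir_iz_i^k\xi_i.$$

On scalar sequences, $T$ maps $L^s(a)$ to $L^s(\nu)$ with norm at most $1$ for $s=\infty$, by the definition of $\tau$. Its norm is at most $2\Lambda$ for $s=1$, by (5.1). Its norm is at most $1$ for $s=2$, since the frame property gives

$$\sum_k\Big(\sum_ir_iz_i^k\xi_i\Big)^2\le\sum_iw_ir_i^2\xi_i^2.$$

These bounds hold for complex sequences as well. By the Riesz-Thorin theorem, the norm for $s=p$ is at most $M=(2\Lambda)^{\max\{2/p-1,\,0\}}$.

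Now take the vectors $\xi_i=r_iy_i/a_i$, which have norm at most 1. Expanding each coordinate of $y$ in the frame gives

$$y=\sum_k\tau(z^k)\,z^k\otimes(T\xi)_k,\qquad\text{so}\qquad\overline\tau(y)\le\sum_k\nu_k\|(T\xi)_k\|.$$

For any norm we have $\|(T\xi)_k\|\le1$, and hence $\overline\tau(y)\le4\Lambda$. This also covers $p=\infty$. For $p<\infty$, we use Hölder's inequality and apply the scalar bound to each coordinate:

$$\overline\tau(y)\le(4\Lambda)^{1/q}\Big(\sum_k\nu_k\|(T\xi)_k\|_p^p\Big)^{1/p}\le(4\Lambda)^{1/q}M|a|^{1/p}\le8\Lambda^{\max\{1/p,\,1/q\}}.$$

**Q.E.D.**

**Example 5.1: (Vector Prices in a Network)**

Suppose that the $m\geq 2$ arcs of a directed graph carry vectors $u_i\in\Re^K$ and lengths $r_i\ge0$. Assume that around each cycle, the signed sum of the $u_i$ has Euclidean norm at most the length of the cycle. By Props. 2.1 and 5.1, there are node prices $\pi(v)\in\Re^K$ with

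$$\|u_i-(\nabla\pi)_i\|_2\le C\sqrt{\ln m}\;r_i\qquad\text{for all arcs }i.$$

### Lower Bounds

Circulation spaces already show that Prop. 5.1 has the right order. The first construction below uses diamond graphs and sign averaging, in the manner of the lower bounds for transportation cost spaces surveyed in [GORY26].

**Proposition 5.2:** Let $m\ge2$.

(a) For each $1<p\le\infty$, there are a graph with at most $m$ arcs and an integer $K\le m$ such that the circulation space $Z$ satisfies

$$\beta_p(Z,K)\ge\frac cq(\ln m)^{\max\{1/p,\,1/q\}}.$$

(b) For each $K\ge1$, there is a graph with at most $m$ arcs whose circulation space satisfies $\beta_2(Z,K)\ge c\sqrt{\min\{K,\ln m\}}$.

**Proof:** Since $\beta\ge1$, it suffices to treat a sequence of sizes $m$ that tends to infinity with bounded successive ratios. In each case we exhibit $u$ and $r$ satisfying (2.2), and $y\in S$. Proposition 2.1 then gives $\beta\ge u'y/\tau(y)$.

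(a) Suppose first that $p\ge2$. Let $D_0$ be a single arc from a source to a sink. Form $D_j$ by placing two halves in parallel, each consisting of two copies of $D_{j-1}$ in series. The graph $D_J$ has $m=4^J$ arcs, which are partitioned into $n_j=4^{J-j}$ copies of $D_j$ for each $j=1,\ldots,J$. For such a copy $B$, let $z^B$ be the circulation equal to $1$ on one half of $B$, $-1$ on the other, and $0$ elsewhere.

Take a Hadamard matrix $H^j$ of order $n_j$, with columns indexed by these copies, and put $z^{j,l}=\sum_BH^j_{lB}z^B$. All entries of this circulation are $\pm1$. Index the commodities by the pairs $(j,l)$, and set

$$y_i(j,l)=n_j^{-1/p}z_i^{j,l},\qquad u_i(j,l)=n_j^{-1/q}z_i^{j,l}.$$

Then $K<m$, $u_i'y_i=J$, and $\|y_i\|_p=J^{1/p}$.

Let $\zeta$ be the signed indicator of a cycle, and suppose that the smallest copy containing the cycle has level $j_0$. Every simple path between the terminals of $D_j$ is directed, has $2^j$ arcs, and stays in one half. So the cycle has $L=2^{j_0+1}$ arcs, half of them forward. For $j<j_0$, it crosses $L/2^j$ copies of level $j$, each with $|\zeta'z^B|=2^j$. Hence the sum of $(\zeta'z^B)^2$ over the copies of level $j$ is $2^jL$ for $j<j_0$, $L^2$ for $j=j_0$, and $0$ for $j>j_0$. Since $q\le2$ and the columns of $H^j$ are orthogonal,

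$$\Big\|\sum_i\zeta_iu_i\Big\|_q\le\sum_j\Big(\frac1{n_j}\sum_l(\zeta'z^{j,l})^2\Big)^{1/2}=L+\sum_{j<j_0}\sqrt{2^jL}\le3L.$$

Thus (2.2) holds with $r_i=3$, and $\beta_p\ge J^{1/q}/3$.

For $1<p<2$, we use the graphs of Lubotzky, Phillips, and Sarnak [LPS88]. For every sufficiently large prime $s\equiv1\pmod4$, they construct a connected 6-regular graph with $n=s(s^2-1)$ or $n=s(s^2-1)/2$ nodes, girth $g\ge c\ln n$, and second largest adjacency eigenvalue at most $2\sqrt5$. Successive sizes have bounded ratios. Orient the $m=3n$ edges arbitrarily, and note that $\dim Z\ge2m/3$.

Take $K=m$ and $u_i=g^{1/p}e_i$. A cycle of length $L\ge g$ gives a signed sum of norm $g^{1/p}L^{1/q}\le L$, so (2.2) holds with $r_i=1$. Let $\Pi$ be the standard orthogonal projection on $Z$, and put $y_i=\Pi e_i$. Since $\Pi$ is symmetric, $y\in S$, and $u'y=g^{1/p}\dim Z$.

Let $P$ be the transition matrix of the simple random walk with holding probability $1/2$. Let $\chi$ be $1$ at the tail of arc $i$, $-1$ at its head, and $0$ elsewhere. The graph Laplacian is $12(I-P)$, so

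$$y_i=e_i-\frac1{12}\sum_{t\ge0}\nabla P^t\chi.$$

We have $\|P^t\chi\|_1\le2$ and $\|P^t\chi\|_2\le2(7/8)^t$, hence $\|P^t\chi\|_p\le2(7/8)^{2t/q}$. These bounds add up to at most $8q$. As $\|\nabla\phi\|_p\le6\|\phi\|_p$, we get $\|y_i\|_p\le1+4q\le5q$. Therefore $\beta_p\ge2g^{1/p}/(15q)$.

(b) We use the same 6-regular graphs. Since $\beta_2(Z,K)$ is nondecreasing in $K$, we may assume $K\le g$. Choose the $u_i$ independently and uniformly from $\{-1,1\}^K$. A sum $\Sigma$ of $L$ independent signs satisfies $Ee^{\Sigma^2/(4L)}\le\sqrt2$. For a cycle $\zeta$ of length $L$, it follows that

$$P\Big(\Big\|\sum_i\zeta_iu_i\Big\|_2>\kappa L\Big)\le2^{K/2}e^{-\kappa^2L/4}.$$

There are at most $n6^L$ cycles of length $L$, and $L\ge\max\{K,c\ln n\}$. For a large absolute constant $\kappa$, condition (2.2) therefore holds with $r_i=\kappa$, with probability greater than $1/2$.

Let $y$ be the orthogonal projection of $u$ on $S$. The quantity $u'y=\sum_i\|y_i\|_2^2$ is at most $mK$ and has mean $K\dim Z\ge2mK/3$. So it is at least $mK/3$ with probability at least $1/2$. For an outcome in both events, $\tau(y)\le\kappa\sqrt{m\,u'y}$ gives $\beta_2\ge\sqrt{K/3}/\kappa$. **Q.E.D.**

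Part (b) matches the upper bound obtained from (2.1) and Prop. 5.1.

Regularity cannot be dropped from Prop. 5.1. By Kashin's theorem [Kas77], for even $m$ there is a subspace $Z$ of dimension $m/2$ on which $\|z\|_1\ge c\sqrt m\,\|z\|_2$. Taking $r_i=1$, $u_i=c\sqrt m\,e_i$, and $y_i=\Pi e_i$ as above gives $\beta_2(Z,m)\ge c\sqrt m/2$.

### Consequences for Descent

We return to the cost function (1.2), and denote by $F^*$ its infimum over $S$. We say that $x\in S$ is *stalled* if $F(x+d)\ge F(x)$ for all elementary directions $d$.

**Proposition 5.3:** Let the norm be differentiable away from the origin, and let $\beta$ be the cancellation factor of a subspace $Z\ne\{0\}$.

(a) If $x$ is stalled, then

$$F(x)\le h(y)+\beta\sum_ic_i\|y_i-b_i\|,\qquad\forall\ y\in S.$$

In particular, $F(x)\le\beta F^*$ if $h\ge0$.

(b) For each $0<\gamma<\beta$, there is a cost function (1.2) with $h=0$, over the doubled subspace $\{(z,z)\mid z\in Z\}$, that has a stalled point $x$ with $F(x)>\gamma F^*$.

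**Proof:** (a) If $x_i\ne b_i$, let $g_i$ be the gradient of $c_i\|\cdot-b_i\|$ at $x_i$, and let $r_i=0$. Otherwise let $g_i=0$ and $r_i=c_i$. Let $h_i$ be the gradient of $h$ with respect to the $i$th subvector at $x$, and put $u_i=h_i+g_i$. The directional derivative of $F$ along $z\otimes v$ is

$$v'\sum_iz_iu_i+\|v\|\sum_ir_i|z_i|.$$

It is nonnegative for all elementary $z$ and all $v$, so (2.2) holds. Take $\lambda$ from Prop. 2.1 and let $\xi_i=\lambda_i-h_i$. Then $\|\xi_i\|_*\le\beta c_i$ and $\xi_i'(x_i-b_i)=c_i\|x_i-b_i\|$. For $y\in S$, convexity gives

$$h(y)+\beta\sum_ic_i\|y_i-b_i\|\ge h(x)+\sum_ih_i'(y_i-x_i)+\sum_i\xi_i'(y_i-b_i)=F(x)+\lambda'(y-x),$$

and the last term is zero.

(b) Choose positive lengths for which the maximum $\overline\gamma$ of $\overline\tau/\tau$ over $S\setminus\{0\}$ exceeds $\gamma$, and let $y$ attain it. There is a $u$ satisfying (2.2) with $u'y=\overline\tau(y)$. As in Section 2, subtracting a vector of $S^\perp$ lets us assume that $\|u_i\|_*\le\overline\gamma r_i$. Since $u'y=\overline\gamma\tau(y)$, we then have $u_i'y_i=\|u_i\|_*\|y_i\|$ for all $i$.

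Put $b_i=y_i$ if $y_i\ne0$. Otherwise choose $b_i$ of norm $\eta>0$ with $u_i'b_i=\eta\|u_i\|_*$. Identifying the two copies of each subvector, define

$$F(x)=\sum_ir_i\|x_i\|+\sum_i\|u_i\|_*\|x_i-b_i\|.$$

The second sum has gradient $-u$ at the origin, so the origin is stalled by (2.2). We have $F(0)\ge\overline\gamma\tau(y)$, while $F(y)\to\tau(y)$ as $\eta\to0$. **Q.E.D.**

Doubling a circulation space amounts to subdividing each arc once. Thus, for fixed $1<p<\infty$ and unrestricted $K$, the worst ratio $F(x)/F^*$ at a stalled point, over regular subspaces of dimension-$m$ coordinate space and costs (1.2) with $h\ge0$, has exactly the order (1.3). Multicommodity flow problems attain this order.

Finally, in the Euclidean case we obtain a guarantee for the $\epsilon$-descent method of Bertsekas and Mitter [BeM73] when it is restricted to elementary directions.

**Proposition 5.4:** Let $Z\subset\Re^m$ be regular, with $m\ge2$. Let the norm in (1.2) be Euclidean, and let $h=0$. Starting at $x^0\in S$, move along any elementary direction that reduces $F$ by more than $\epsilon>0$, as long as one exists. The method stops after at most $F(x^0)/\epsilon$ iterations, at a point $x$ with

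$$F(x)\le C\sqrt{\ln m}\;F^*+C\epsilon\,m\ln m.$$

**Proof:** The bound on the number of iterations holds because $F\ge0$. At termination, the support function formula for the $\epsilon$-subdifferential ([Roc70], p. 220) gives

$$\sup_{\lambda\in\partial_\epsilon F(x)}\lambda'd=\inf_{\alpha>0}\frac{F(x+\alpha d)-F(x)+\epsilon}\alpha\ge0\tag{5.2}$$

for every elementary direction $d$. Here $F$ is viewed as a function on all of $\Re^{mK}$.

Put $v_i=x_i-b_i$ and $t_i=c_i\|v_i\|$. Every $\lambda\in\partial_\epsilon F(x)$ satisfies $\|\lambda_i\|\le c_i$ and $\lambda_i'v_i\ge t_i-\epsilon$. Hence $\|\lambda_i-u_i\|\le r_i$, where

$$u_i=c_i\frac{v_i}{\|v_i\|},\qquad r_i=c_i\min\Big\{2,\sqrt{2\epsilon/t_i}\Big\}$$

if $t_i>0$, and $u_i=0$, $r_i=c_i$ if $t_i=0$. So (5.2) implies (2.2), and Prop. 2.1 provides $\overline\lambda\in S^\perp$ with

$$\|\overline\lambda_i\|\le3\beta c_i,\qquad\overline\lambda_i'v_i\ge t_i-\beta\sqrt{2\epsilon t_i}\ge\tfrac12t_i-\beta^2\epsilon.$$

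For every $y\in S$, it follows that

$$\tfrac12F(x)-\beta^2m\epsilon\le\sum_i\overline\lambda_i'(x_i-b_i)=\sum_i\overline\lambda_i'(y_i-b_i)\le3\beta F(y).$$

The result follows because $\beta\le C\sqrt{\ln m}$ by Prop. 5.1. **Q.E.D.**

## 6. REFERENCES

[ApF22] Aprile, M., and Fiorini, S., 2022. "Regular Matroids Have Polynomial Extension Complexity," Mathematics of Operations Research, Vol. 47.

[BeM73] Bertsekas, D. P., and Mitter, S. K., 1973. "A Descent Numerical Method for Optimization Problems with Nondifferentiable Cost Functionals," SIAM J. on Control, Vol. 11, pp. 637-652.

[Ber10] Bertsekas, D. P., 2010. "Extended Monotropic Programming and Duality," Report LIDS-2692, M.I.T., March 2006, revised February 2010.

[DiK14] Dinitz, M., and Kortsarz, G., 2014. "Matroid Secretary for Regular and Decomposable Matroids," SIAM J. on Computing, Vol. 43.

[ErK10] Erschler, A., and Karlsson, A., 2010. "Homomorphisms to $\mathbb R$ Constructed from Random Walks," Annales de l'Institut Fourier, Vol. 60.

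[FRT04] Fakcharoenphol, J., Rao, S., and Talwar, K., 2004. "A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics," J. of Computer and System Sciences, Vol. 69, pp. 485-497.

[GNS26] Gurel-Gurevich, O., Nachmias, A., and Sachdeva, S., 2026. "A Tight Bound on Localization of Electrical Flows," preprint (cited from memory, for attribution only).

[GORY26] Gartland, C., Ostrovskii, M., Rabani, Y., and Young, R., 2026. "$L_1$-Distortion of Earth Mover Distances and Transportation Cost Spaces on High Dimensional Grids," arXiv:2602.19434.

[Kas77] Kashin, B. S., 1977. "Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions," Izv. Akad. Nauk SSSR, Ser. Mat., Vol. 41, pp. 334-351.

[LPS88] Lubotzky, A., Phillips, R., and Sarnak, P., 1988. "Ramanujan Graphs," Combinatorica, Vol. 8, pp. 261-277.

[Oxl11] Oxley, J., 2011. Matroid Theory (2nd Edition), Oxford Univ. Press, Oxford.

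[RaL19] Raguet, H., and Landrieu, L., 2019. "Parallel Cut Pursuit for Minimization of the Graph Total Variation," arXiv:1905.02316.

[Rac08] Räcke, H., 2008. "Optimal Hierarchical Decompositions for Congestion Minimization in Networks," Proc. 40th ACM Symposium on Theory of Computing, pp. 255-264.

[Roc70] Rockafellar, R. T., 1970. Convex Analysis, Princeton Univ. Press, Princeton, N. J.

[Roc84] Rockafellar, R. T., 1984. Network Flows and Monotropic Optimization, Wiley, N. Y.

[SRS18] Schild, A., Rao, S., and Srivastava, N., 2018. "Localization of Electrical Flows," Proc. 29th ACM-SIAM Symposium on Discrete Algorithms.

[Sey80] Seymour, P. D., 1980. "Decomposition of Regular Matroids," J. of Combinatorial Theory, Series B, Vol. 28, pp. 305-359.
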